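# How Far the Hold-Out Can Be Beaten: An Area Law for Progressive Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

One sample must often serve both to train a hypothesis and to certify that its true error is below a level $u$. We determine how much confidence such a certificate can carry, in the worst case over learning algorithms with a given *learning curve*. With $n$ examples, the attainable value of $\ln(1/\delta)$ is the area between the curve and the level $u$, measured in relative entropy. A hold-out collects one rectangle inside this area. A reweighted form of progressive validation collects all of it.

Our main result is a matching lower bound for every learning curve. Among all procedures that output one of the algorithm's hypotheses or a randomization over them, progressive validation has the optimal sample size up to a factor $1+o(1)$ as $\delta\to0$, uniformly over curves. The competing procedure may know the algorithm and use any generalization bound. If arbitrary hypotheses are allowed, the area can be exceeded by a factor of at most $2(1-u)$. We show that this factor is sharp, using a vote among the progressive hypotheses.

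## 1 INTRODUCTION

An example used for training improves a hypothesis, and an example used for testing improves what we know about it. Blum, Kalai and Langford [3] proposed judging a procedure by both outcomes, and showed that the simplest division of the data can be improved. We ask how far the improvement can go.

The answer must depend on what training examples are worth. Let $c(t)$ bound the error of the learning algorithm after $t$ examples. We want to certify error below $u$ from $n$ examples, issuing a false certificate with probability at most $\delta$.

The *hold-out procedure* trains on $t$ examples and tests on the rest. To first order it reaches $\ln(1/\delta)=(n-t)\,\mathrm{kl}(c(t)\|u)$, the area of a rectangle. The tail bound of [3] for the *k-fold procedure* is again that of a single hold-out.

The *progressive validation procedure* of [3] tests on each of the last $s$ examples before training on it, and randomizes uniformly over the resulting hypotheses. If hypothesis $t$ is instead weighted by its depth $u-c(t)$ below the target, the procedure reaches
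$$\ln(1/\delta)\;\approx\sum_{t<n:\ c(t)<u}\mathrm{kl}(c(t)\|u).$$
We call this sum the *area*. Section 3 shows that it can be collected without knowing the curve.

A *general procedure* is any map from the sample to a hypothesis and a decision. It may rerun the algorithm on every subset of the data. It may train on everything and apply a compression or PAC-Bayes bound. Section 4 shows that, for every curve, there is an algorithm for which these options gain nothing to first order, provided the output is a randomization over the algorithm's hypotheses. A second construction covers abrupt curves and fixed confidence levels, up to a constant factor.

Finally, a *voting procedure* combines the predictions of its hypotheses. The authors of [3] asked how the instability that makes bagging work relates to the stability that makes errors easy to estimate. Section 5 gives one answer. On suitable curves, every algorithm has enough of one or the other to multiply the area by nearly $2(1-u)$, and no procedure gains more.

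## 2 PRELIMINARY DEFINITIONS

Examples are drawn independently from a distribution $\mathcal D$ on $X\times\{0,1\}$. Labels may be noisy. The true error of a hypothesis $h:X\to[0,1]$ is $\bar e_h=E|h(x)-y|$, so a randomization over hypotheses has the average of their errors. A *learner* maps training sets to $\{0,1\}$-valued hypotheses. Let $h_t$ be its output on the first $t$ examples, and let $\bar e_t$ be the true error of $h_t$.

Fix a tolerance $\eta\in(0,1/4)$ throughout. A *curve* is a nonincreasing function $c:\{0,1,2,\dots\}\to[0,1]$. The learner *follows* $c$ on $\mathcal D$ if, with probability at least $1-\eta$, we have $\bar e_t\le c(t)$ for all $t\le n$.

Fix a level $u\in(0,1/2]$ and write $H=\ln(1/\delta)$. A *procedure*, possibly randomized, reads $n$ examples, outputs a hypothesis $h$, and either accepts it or does not.

- It is *valid* if $\Pr[\text{accept and }\bar e_h\ge u]\le\delta$ for every $\mathcal D$.
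- It *succeeds* on $\mathcal D$ if it accepts with probability at least $1-2\eta$.
- It is *proper* if $h$ is always a randomization over hypotheses that the learner can output on some input.

Any upper confidence bound $U$ on $\bar e_h$ gives a valid procedure, which accepts when $U<u$.

Let $\mathrm{kl}(a\|b)$ be the relative entropy between coins of bias $a$ and $b$. Let $\mathrm{kl}_+(a\|b)$ equal it when $a<b$, and equal zero otherwise. The *area* is
$$\mathcal A_n=\sum_{t=0}^{n-1}\mathrm{kl}_+(c(t)\|u).$$
For $0\le a\le b\le1/2$ with $b>0$, the likelihood ratio of the two coins at $x\in\{0,1\}$ is
$$R_{a,b}(x)=\Big(\frac ab\Big)^{x}\Big(\frac{1-a}{1-b}\Big)^{1-x}=1-\frac{(x-b)(b-a)}{b(1-b)}.\tag{1}$$
If $x$ has bias $a$, then
$$E[\ln R_{a,b}(x)]=\mathrm{kl}(a\|b)\le\ln2,\qquad \mathrm{Var}[\ln R_{a,b}(x)]\le2\,\mathrm{kl}(a\|b).\tag{2}$$
The variance bound is trivial for $a=0$. Otherwise put $\lambda=\ln\frac{b(1-a)}{a(1-b)}$. The variance is $a(1-a)\lambda^2$. Taylor's formula gives $\mathrm{kl}(a\|b)=\int_0^\lambda(\lambda-s)p_s(1-p_s)\,ds$, where $p_s=ae^s/(1-a+ae^s)$ lies in $[a,1/2]$. The bound follows.

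## 3 PROGRESSIVE VALIDATION ANALYSIS

Suppose one hypothesis is expected to have error just below $u$, and a later one far below $u$. Tests of both give evidence, but tests of the second give more. We add the evidence as log-likelihood ratios, and then find the hypothesis that the total certifies.

Let $\hat e_t\in\{0,1\}$ record whether $h_t$ errs on example $t+1$. *Weighted progressive validation* outputs the randomization over $h_0,\dots,h_{n-1}$ with weights proportional to $(u-c(t))_+$. It accepts if
$$W=\prod_{t<n:\ c(t)<u}R_{c(t),u}(\hat e_t)\ \ge\ 1/\delta .$$
Its validity is a betting argument of a known kind [7, 17, 18].

**Theorem 1** *Weighted progressive validation is valid for every learner. If the learner follows $c$ and $\sqrt{\mathcal A_n}\ge\sqrt H+\sqrt{2/\eta}$, it succeeds.*

**Proof.** By (1), factor $t$ of $W$ has conditional mean
$$\mu_t=1-\frac{(\bar e_t-u)(u-c(t))}{u(1-u)}$$
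given the first $t$ examples. Hence $W/\prod\mu_t$ has expectation at most one, reading $0/0$ as $0$. If the output has error at least $u$, then $\sum(\bar e_t-u)(u-c(t))\ge0$, and $1+x\le e^x$ gives $\prod\mu_t\le1$. A false acceptance therefore requires $W/\prod\mu_t\ge1/\delta$. Markov's inequality proves validity.

For success, write $\hat e_t=\mathbf 1[\xi_t<\bar e_t]$, where each $\xi_t$ is uniform on $[0,1]$ and independent of the past. When all $\bar e_t\le c(t)$, replacing $\hat e_t$ by $\mathbf 1[\xi_t<c(t)]$ can only decrease $W$. After this replacement, (2) shows that $\ln W$ has mean $\mathcal A_n$ and variance at most $2\mathcal A_n$. By Chebyshev's inequality, with probability at least $1-2\eta$,
$$\ln W>\mathcal A_n-\sqrt{2\mathcal A_n/\eta}\ \ge\ \big(\sqrt{\mathcal A_n}-\sqrt{2/\eta}\big)^2\ge H.\qquad\blacksquare$$

We next remove the need to know $c$ or $u$. Choose $0=t_1<\dots<t_{K+1}=n$ and put $m_k=t_{k+1}-t_k$. Let $\hat c_k$ be the error frequency of $h_{t_k}$ on the next $m_k$ examples. The *water-filling procedure* finds the level $U$ at which
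$$\sum_{k=1}^K m_k\,\mathrm{kl}_+(\hat c_k\|U)=H',\qquad H'=(\sqrt H+\sqrt K)^2.$$
It outputs $U$ and the randomization $h$ over the $h_{t_k}$ with weights proportional to $m_k(U-\hat c_k)_+$. If every $\hat c_k=1$, it outputs $U=1$ and $h_0$.

**Theorem 2** *For every learner and distribution, $\Pr[\bar e_h>U]\le\delta$. Let $\mathcal A'=\sum_k m_k\,\mathrm{kl}_+(c(t_k)\|u)$. If the learner follows $c$ and $\sqrt{\mathcal A'}\ge\sqrt H+\sqrt K+\sqrt{2/\eta}$, then $U<u$ with probability at least $1-2\eta$.*

**Proof.** Let $Y_k=m_k\,\mathrm{kl}_+(\hat c_k\|\bar e_{t_k})$. Given the earlier blocks, Chernoff's bound says $\Pr[Y_k\ge x]\le e^{-x}$. So for $0<\lambda<1$,
$$E\,e^{\lambda\sum Y_k}\le(1-\lambda)^{-K}\le e^{K\lambda/(1-\lambda)}.$$
Taking $\lambda=\sqrt{H/H'}$ gives $\Pr[\sum Y_k\ge H']\le\delta$.

The function $v\mapsto\mathrm{kl}_+(a\|v)$ is convex, with derivative $(v-a)_+/(v(1-v))$. Its tangent at $U$ gives
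$$\sum_kY_k\ \ge\ H'+\sum_k\frac{m_k(U-\hat c_k)_+\,(\bar e_{t_k}-U)}{U(1-U)}.$$
If $\bar e_h>U$, the last sum is positive. This proves the first claim.

The quantity $m_k\,\mathrm{kl}_+(\hat c_k\|u)$ is the largest log-likelihood ratio on block $k$ of any bias $a\le u$ against the bias $u$. Its sum over $k$ is therefore at least $\ln W$, computed for the step curve $c(t_k)$ and the hypotheses $h_{t_k}$. By the proof of Theorem 1, this exceeds $H'$ with probability at least $1-2\eta$, and then $U<u$. ∎

## 4 LOWER BOUND ANALYSIS

Suppose the learner picks the best of $M$ hypotheses, one with error $a$ and the rest with error $u$. It finds the good one after about $t=\ln M/\mathrm{kl}(a\|u)$ examples. If there is no good hypothesis, some bad one looks equally good on all $n$ examples with probability about
$$Me^{-n\,\mathrm{kl}(a\|u)}=e^{-(n-t)\,\mathrm{kl}(a\|u)}.$$
The search has used up the evidence in the first $t$ examples, and no reuse of the data recovers it. To treat an arbitrary curve, we arrange many such searches in a tree.

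**Theorem 3** *There is a constant $C$, depending only on $\eta$, with the following property. Let $c$ be any curve, and put $r=C\big(1+n\,\mathrm{kl}_+(c(n)\|u)\big)^{4/5}$.*

*(a) Suppose $H\ge\mathcal A_n+r$. There is a learner, insensitive to example ordering, such that every valid proper procedure accepts with probability at most $\eta$ on some distribution on which the learner follows $c$.*

*(b) If $H\ge2(1-u)\mathcal A_n+r$, the same holds for all valid procedures, proper or not.*

The learner is fixed first, so the procedure may depend on it in any way.

**Proof.** Set $\theta=1$ for (a) and $\theta=2u$ for (b), and let $b=u/\theta$. Define $\phi(a)=\theta\,\mathrm{kl}(a/\theta\,\|\,b)$ for $a\le u$, and $\phi(a)=0$ for $a>u$. In case (a), $\phi(a)=\mathrm{kl}_+(a\|u)$. In case (b),
$$\phi(a)\le2(1-u)\,\mathrm{kl}_+(a\|u).$$
Indeed, $\phi$ and $\mathrm{kl}(\cdot\|u)$ vanish at $u$ together with their first derivatives, and on $(0,u]$ the ratio of their second derivatives is $2u(1-a)/(2u-a)\le2(1-u)$.

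Put $\psi_t=\phi(c(t))$, $B=\sum_{t<n}\psi_t$ and $q=1+n\psi_n$. It suffices to prove the conclusion when $H\ge B+O(q^{4/5})$. Assume for now that $\psi_n>0$.

*The levels.* Let $K=\lceil q^{1/5}\rceil$ and $\Delta=\psi_n/K$. Define $u=a_0>a_1>\dots>a_K\ge0$ by $\phi(a_k)=k\Delta$. For $t\le n$ let $k(t)=\lceil\psi_t/\Delta\rceil$, so that $a_{k(t)}\le c(t)$. Let $t_k$ be the first $t$ with $k(t)\ge k$. Then
$$\sum_{k=1}^K(n-t_k)\Delta=\Delta\sum_{t<n}k(t)\le B+q/K.\tag{3}$$

*The tree.* Put $\epsilon=\eta/3$ and $\sigma=\sqrt{3qK/\epsilon}$. Take a tree of depth $K$ in which each node at depth $k-1$ has
$$d_k=\max\Big(1,\Big\lfloor\frac{\epsilon}{K}e^{t_k\Delta-2\sigma}\Big\rfloor\Big)\ \ge\ \frac{\epsilon}{2K}e^{t_k\Delta-2\sigma}$$
children. Let $M_k=d_1\cdots d_k$, with $M_0=1$.

*The distributions.* An example from $\mathcal D_0$ has a uniform label $y$ and, independently of $y$, a bit $E_v$ at each node $v$. With probability $1-\theta$ the example is *easy*, and all these bits are zero. Otherwise it is *hard*. The root then gets a coin of bias $b$. Each node at depth $k$ independently copies its parent with probability $(u-a_{k-1})/(u-a_k)$, and otherwise gets a fresh coin of bias $b$.

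The instance consists of the easy/hard flag and all the bits $y\oplus E_v$. Hypothesis $h_v$ predicts $y\oplus E_v$, so it errs exactly when $E_v=1$.

Under $\mathcal D_0$ every $h_v$ has error $u$, and so does every randomization over them. In case (b), the bits of a hard example have a law invariant under complementing them all. Its label is therefore independent of its instance, and every hypothesis whatever has error at least $u$. Our learner will output only the $h_v$, so in both cases validity gives
$$\Pr\nolimits_{\mathcal D_0}[\text{accept}]\le\delta.\tag{4}$$

For $v$ at depth $k$, let $L_v=R_{a_k/\theta,\,b}(E_v)$ on hard examples and $L_v=1$ on easy ones. By (1) and the choice of copying probabilities, the $L_v$ form a martingale along each path from the root under $\mathcal D_0$.

For a leaf $\ell$ with path $\ell_0,\dots,\ell_K=\ell$, let $\mathcal D_\ell$ have density $L_\ell$ with respect to $\mathcal D_0$. By the martingale property, the flag and $E_{\ell_k}$ then have joint density $L_{\ell_k}$. In particular $h_{\ell_k}$ has error $a_k$. Given the flag and the bits on the path, the remaining bits have the same law as under $\mathcal D_0$.

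*The learner follows the curve.* Given $t$ examples, the learner starts at the root and descends to depth $k(t)$, always moving to the child with the fewest training mistakes. Ties are broken in a fixed order.

Fix $\ell$ and draw the sample from $\mathcal D_\ell$. Let $\Lambda_k(t)$ be the sum of $\ln L_{\ell_k}$ over the first $t$ examples. By (2), each term has mean $k\Delta$ and second moment at most $3k\Delta\le3\psi_n$. Kolmogorov's maximal inequality and a union bound show that, with probability at least $1-\epsilon$,
$$|\Lambda_k(t)-tk\Delta|\le\sigma\quad\text{for all }k\le K,\ t\le n.\tag{5}$$

Score a child $v$ of $\ell_{k-1}$ by the product of $L_v/L_{\ell_{k-1}}$ over the training examples. The denominators are positive because $a_{k-1}>0$. Among siblings, a larger score implies fewer mistakes. On (5), the score of $\ell_k$ is at least $e^{t_k\Delta-2\sigma}$ whenever $t_k\le t\le n$.

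The score of any other child is a nonnegative martingale in $t$ with mean one. It ever reaches $e^{t_k\Delta-2\sigma}$ with probability at most $e^{-t_k\Delta+2\sigma}$. Summing over the $d_k-1$ other children and over $k$ gives at most $\epsilon$. So with probability at least $1-2\epsilon$ the learner outputs $h_{\ell_{k(t)}}$ for every $t\le n$. Thus it follows $c$ on every $\mathcal D_\ell$.

*No procedure can tell.* Choose $\ell$ uniformly and draw the sample from $\mathcal D_\ell$. Its density with respect to $\mathcal D_0^n$ is
$$Z=\frac1{M_K}\sum_{\text{leaves }\ell'}\ \prod_{i=1}^nL_{\ell'}(\text{example }i).$$
Condition on $\ell$, the flags, and the bits along the path to $\ell$. If the last common ancestor of $\ell'$ and $\ell$ is $\ell_k$, the product for $\ell'$ has conditional mean $e^{\Lambda_k(n)}$. At most a fraction $1/M_k$ of the leaves are of this kind. Hence the conditional mean of $Z$ is at most $\sum_{k=0}^Ke^{\Lambda_k(n)}/M_k$.

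On (5), the bound (3) shows that each term is at most $e^x$, where
$$x=B+q/K+(2K+1)\sigma+K\ln(2K/\epsilon)=B+O(q^{4/5}).$$
By Markov's inequality, $Z\le(K+1)e^x/\epsilon$ with probability at least $1-2\epsilon$. With (4), the acceptance probability averaged over $\ell$ is at most
$$2\epsilon+\delta(K+1)e^x/\epsilon.$$
This is at most $\eta$ once $H\ge x+\ln((K+1)/\epsilon^2)$. Some leaf does no better than the average.

If $\psi_n=0$, use the tree with a single node. The learner follows $c$ on $\mathcal D_0$ itself, and (4) suffices. ∎

Theorems 2 and 3 determine the number of examples needed.

**Corollary 4** *Let $n^*$ be the least $n$ with $\mathcal A_n\ge H$, assumed finite. For each $\epsilon\in(0,1)$ there is an $H_0$, depending only on $\epsilon$ and $\eta$, such that the following hold for every curve, every $u$, and every $H\ge H_0$.*

*(a) If $n\ge(1+\epsilon)n^*$, water-filling with $\lceil8/\epsilon\rceil$ nearly equal blocks succeeds whenever the learner follows $c$.*

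*(b) If $n\le(1-\epsilon)n^*$, the conclusion of Theorem 3(a) holds. For $u=1/2$ it holds for all valid procedures.*

**Proof.** The terms of $\mathcal A_n$ are nondecreasing and at most $\ln2$. So $n^*\ge H$, and $\mathcal A_n/n$ is nondecreasing.

In (a), the longest block has length $m\le\epsilon n/8+1$. For large $H$ we have $n-m\ge(1+\epsilon/2)n^*$. Thus $\mathcal A'\ge\mathcal A_{n-m}\ge(1+\epsilon/2)H$, and Theorem 2 applies.

In (b), let $p=n\,\mathrm{kl}_+(c(n)\|u)$, so that $p\ge\mathcal A_n$. For large $H$ we have $n^*-1-n\ge\epsilon n/2$, and hence $H>\mathcal A_{n^*-1}\ge\mathcal A_n+\epsilon p/2$. It follows that $p\le2H/\epsilon$ and $H-\mathcal A_n\ge\epsilon H/3$. The latter exceeds $C(1+p)^{4/5}$ for large $H$. ∎

Theorem 3 loses force at a fixed $n$ if $\delta$ is moderate, or if the curve falls abruptly just before $n$. The remainder $r$ may then exceed the area. Abrupt curves motivated the experiments in [3], so we treat them separately.

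Let $\Phi$ be the standard normal distribution function. Put $z_t=\Phi^{-1}(1-c(t)/(2u))$ when $c(t)<u$, and $z_t=0$ otherwise.

**Theorem 5** *Let $c(n)>0$ and $\epsilon>0$. There is a learner, insensitive to example ordering, such that every valid procedure, proper or not, has*
$$\Pr[\text{accept}]\le\Phi\Big(\Big(e\sum_{t<n}z_t^2\Big)^{1/2}-\Phi^{-1}(1-\delta)\Big)+\epsilon$$
*on some distribution on which the learner follows $c$.*

**Proof.** Write labels as $\pm1$. We let each set of examples jointly reveal a weak hint about the product of their labels.

*The strength of the hints.* Put $z_{-1}=0$ and $\Delta_m=z_{n-m}^2-z_{n-m-1}^2\ge0$. With $0^0=1$, define
$$\beta_j^2=e\sum_{m=1}^nm\Delta_m\,(1/m)^j(1-1/m)^{n-j}\quad(1\le j\le n),\qquad\beta_{n+1}=z_n.$$
Let $S(t)=\sum_{j=0}^t\binom tj\beta_{j+1}^2$. For $t<n$, the binomial theorem and $(1-1/m)^{m-1}\ge1/e$ give
$$S(t)=e\sum_m\Delta_m(1-1/m)^{n-t-1}\ge\sum_{m\ge n-t}\Delta_m=z_t^2.$$
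Also $S(n)\ge z_n^2$, and
$$\rho^2:=\sum_{j=1}^n\binom nj\beta_j^2\le e\sum_mm\Delta_m=e\sum_{t<n}z_t^2.$$
Increase $\beta_1$ by an arbitrarily small amount, so that $S(t)>z_t^2$ for all $t\le n$.

*The distribution.* Take a population of $N$ individuals with independent uniform labels $y_i$, and write $y_V=\prod_{i\in V}y_i$. For each set $V$ with $1\le|V|\le n+1$, let $G_V=\beta_{|V|}y_V+\xi_V$, where the $\xi_V$ are independent standard normals. Give each member of $V$ a *share* in $[0,1)$, with the shares uniform subject to summing to $\Phi(G_V)$ modulo one. Together the shares determine $G_V$, while any proper subset of them is independent uniform noise.

Given the population, an example is a uniformly chosen individual $i$ with label $y_i$. Its instance lists $i$ and all of $i$'s shares. With probability $1-2u$, independently, the instance also displays the label.

*The learner.* It predicts a displayed label when there is one. Otherwise, having trained on the individuals $T$, it predicts for $i\notin T$ the sign of
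$$\sum_{V\subseteq T}\beta_{|V|+1}\,y_V\,G_{V\cup\{i\}}.$$
Multiplied by $y_i$, these sums are independent normals with mean and variance $S(|T|)$. As $N\to\infty$, the sampled individuals are distinct with probability tending to one, and $\bar e_t$ converges in probability to $2u\,\Phi(-\sqrt{S(t)})<c(t)$. By Markov's inequality, the learner follows $c$ for all but a vanishing fraction of populations.

*The comparison.* Build a second random population with $G_V=\xi_V$. Give each example drawn from it a fresh uniform label, displayed with probability $1-2u$. Every hypothesis now has error at least $u$, so a valid procedure accepts with probability at most $\delta$.

Average over populations, and condition on the sampled individuals being distinct. In both cases the sample is generated by the same random map from the vector $(y_VG_V)$, indexed by the nonempty sets of sampled individuals. This vector is normal with identity covariance. Its mean has length $\rho$ in the first case and is zero in the second. The Neyman–Pearson lemma bounds the acceptance probability in the first case by $\Phi(\rho-\Phi^{-1}(1-\delta))+o(1)$, uniformly over procedures. Take $N$ large and discard the populations on which the learner does not follow $c$. ∎

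If $c(n)\ge c_0>0$, then $z_t=O((u-c(t))_+)$, and Pinsker's inequality gives $\sum_{t<n} z_t^2=O(\mathcal A_n)$. Hence, for every $n$ and every $\delta\le1/4$, an area of order $\ln(1/\delta)$ is both necessary and sufficient. The constants depend only on $c_0$ and $\eta$.

## 5 VOTING ANALYSIS

The factor $2(1-u)$ in Theorem 3(b) is not always available. On a constant curve, a procedure must distinguish a known classifier with label noise $c(0)$ from the same classifier with label noise $u$. Stein's lemma then limits the exponent to $(1+o(1))\mathcal A_n$.

On other curves the full factor can be had. Consider the region where the hypotheses produced so far disagree. If no vote among them improves the error, each is right on about half of this region. The region then has mass at most about $2u$, and the next hypothesis contributes fresh variance of only about $u/2$ there, compared with the usual $u(1-u)$.

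**Theorem 6** *For every $u\in(0,1/2)$ and $\epsilon\in(0,1)$ there is a nonincreasing step function $f:[0,1]\to(0,u)$ with the following property. For the curve $c(t)=f(t/n)$ and all large $n$, there is a procedure that is valid for every learner with*
$$H=\big(2(1-u)-\epsilon\big)\mathcal A_n,$$
*and that succeeds whenever the learner follows $c$.*

Here $\mathcal A_n$ has order $n$, and the remainder in Theorem 3 is $O(n^{4/5})$. So for small $\epsilon$ no proper procedure has this guarantee, and the factor in Theorem 3(b) cannot be lowered.

**Proof.** We will take $K$ large and then $\gamma$ small. Let $g_k=\gamma^{K+1-k}$ and $\tau_k=\tau/g_k^2$, with $\tau$ chosen so that $\sum_{k=1}^K\tau_k=1$. Let $f$ equal $u-g_k$ on the $k$th of $K$ consecutive intervals of lengths $\tau_k$. As $\gamma\to0$,
$$\lim_{n\to\infty}\frac{\mathcal A_n}n=\tau\Big(\frac K{2u(1-u)}+o(1)\Big).\tag{6}$$

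*The procedure.* Split the sample into the corresponding blocks, of sizes $m_k\sim\tau_kn$. In this proof $h_k$ denotes the hypothesis trained on the blocks before the $k$th, and $E_k$ indicates a mistake by $h_k$. Let $P$ be the true joint law of $(E_1,\dots,E_K)$ on a fresh example. For any law $Q$ on $\{0,1\}^K$, let $Q_k$ be its marginal on the first $k$ bits.

Let $\hat P_k$ be the empirical law of $(E_1,\dots,E_k)$ on block $k$. Writing KL for relative entropy, set
$$\mathcal Q=\Big\{Q:\ \sum_km_k\,\mathrm{KL}(\hat P_k\|Q_k)\le H+K2^K\ln(n+1)\Big\}.$$
Given the earlier blocks, $P_k$ is fixed, and the method of types gives $E\,e^{m_k\mathrm{KL}(\hat P_k\|P_k)}\le(n+1)^{2^K}$. Thus $P\in\mathcal Q$ with probability at least $1-\delta$.

The *candidates* are the $h_j$, together with votes $h_j'$ for $j\ge2$. The vote $h_j'$ follows $h_1,\dots,h_{j-1}$ where they are unanimous, and follows $h_j$ elsewhere. The error of each candidate is a linear function of the joint law. Call $Q$ *bad* if every candidate has error at least $u$ under $Q$.

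Accept if $\mathcal Q$ is nonempty and contains no bad law. Since $\mathcal Q$ is convex and compact, the minimax theorem then gives one randomization over the candidates whose error is below $u$ throughout $\mathcal Q$. Output it. This procedure is valid.

*Its exponent.* Let $J$ be the infimum of $\sum_k\tau_k\mathrm{KL}(P_k\|Q_k)$ over bad $Q$ and over all $P$ with $P(E_k=1)\le u-g_k$ for each $k$. The differences $\hat P_k-P_k$ tend to zero in probability, uniformly over learners and distributions. By compactness and joint lower semicontinuity of KL, the procedure succeeds for large $n$ provided $0<\lim H/n<J$. In view of (6), it suffices to prove
$$\sum_k\frac{\mathrm{KL}(P_k\|Q_k)}{g_k^2}\ \ge\ \frac{K-1}u-\frac2{u^2}-o(1)\tag{7}$$
uniformly over such $P$ and $Q$, as $\gamma\to0$ with $K$ fixed.

We may assume that the left side is at most $K/u$. By Pinsker's inequality, $P_k$ and $Q_k$ are then within $O(g_k)$ in total variation. In particular, $u\le Q(E_k=1)\le u+o(1)$.

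Let $Z_j$ be the event $E_1=\dots=E_{j-1}\ne E_j$. These events are disjoint. Under $Q$, the error of $h_j'$ is
$$Q(E_j=1)-Q(Z_j,E_1=0)+Q(Z_j,E_1=1).$$
This is at least $u$, so $Q(Z_j)\le2Q(Z_j,E_1=1)+o(1)$. Summing over $j$,
$$\sum_{j=2}^KQ(Z_j)\le2u+o(1).\tag{8}$$

For $k\ge2$, let $\pi_k=E_1$ if $E_1=\dots=E_{k-1}$, and $\pi_k=1/2$ otherwise. Put $F_k=E_k-\pi_k$. Since $\pi_k$ depends only on the first $k-1$ bits,
$$E_Q[F_k]-E_P[F_k]\ge g_k-O(g_{k-1})=(1-o(1))g_k.$$
Moreover, $F_k^2$ equals $1$ on $Z_k$, equals $1/4$ on the earlier $Z_j$, and vanishes elsewhere. By (8),
$$\sum_{k=2}^KE_Q[F_k^2]\le(K-1)u/2+1+o(1).$$
The variational inequality for relative entropy, with $|F_k|\le1$, gives for $\lambda>0$
$$\mathrm{KL}(P_k\|Q_k)\ge-\lambda E_P[F_k]-\ln E_Q[e^{-\lambda F_k}]\ge\lambda\big(E_Q[F_k]-E_P[F_k]\big)-\tfrac12e^\lambda\lambda^2E_Q[F_k^2].$$
Take $\lambda=2g_k/u$, divide by $g_k^2$, and sum over $k\ge2$. The result is (7). ∎

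## 6 EXAMPLES

We first return to the format of [3], in which a procedure outputs a hypothesis and an estimate $\hat e$ of its error $\bar e$. Say that it has *Hoeffding size* $s$ if $\Pr[\hat e-\bar e\ge a]$ and $\Pr[\bar e-\hat e\ge a]$ are both at most $e^{-2sa^2}$, for all $a>0$ and all distributions.

Let $g_t=(u-c(t))_+$, and for $t<n$ take weights $w_t$ proportional to $g_t$. By the Azuma–Hoeffding inequality, weighted progressive validation with the estimate $\sum w_t\hat e_t$ has Hoeffding size $s=1/\sum w_t^2$. If the learner follows $c$, its error is at most $\bar c=\sum w_tc(t)$ with probability at least $1-\eta$. For errors near $1/2$, where Hoeffding's bound is tight, this pair cannot be improved.

**Corollary 7** *Let $G=\sum_{t<n}g_t^2$. Consider a sequence of problems with $c(n)\to1/2$, $G\to\infty$ and $ng_n^2=O(G)$, and fix $\epsilon>0$. Far enough along the sequence, there is a learner with the following property. Every procedure of Hoeffding size $s$, proper or not, has $\bar e\ge\bar c-\epsilon(u-\bar c)$ with probability at least $1-2\eta$, on some distribution on which the learner follows $c$.*

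**Proof.** Put $a=u-\bar c$, so that $sa^2=G$. Accept when $\hat e\le\bar c-\epsilon a/2$. This rule is valid with $H=2(1+\epsilon/2)^2G$. Meanwhile $2(1-u)\mathcal A_n=(2+o(1))G$, and the remainder in Theorem 3 is $o(G)$. So on some distribution as described, $\hat e>\bar c-\epsilon a/2$ with probability at least $1-\eta$. Finally, $\Pr[\hat e-\bar e\ge\epsilon a/2]\le e^{-\epsilon^2G/2}\to0$. ∎

For example, suppose the curve falls linearly from $u$ over its last $L=\Theta(n)$ steps. The weights are triangular, $s\sim3L/4$, and the average hypothesis misses about $L/3=4s/9$ examples. To first order, the guaranteed errors at Hoeffding size $s$ are as follows.

| procedure | true error |
|---|---|
| hold-out, or k-fold with folds of size $s$ | $c(n-s)$ |
| uniform progressive validation [3] | $c(n-s/2)$ |
| weighted progressive validation | $c(n-4s/9)$ |
| best possible, by Corollary 7 | $c(n-4s/9)$ |

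On abrupt curves the area can exceed every rectangle by an unbounded factor. Take $u=1/2$, $c(n)=1/4$, and $c(t)=\frac12-\frac1{4\sqrt{n-t}}$ for $t<n$. Then $\mathcal A_n\ge\frac18\ln n$, so for large $n$ weighted progressive validation succeeds with $\delta=n^{-1/9}$.

Now take any valid procedure that consults the learner only on training sets of one prescribed size $n-m$. This includes the hold-out, repeated k-fold, and leave-$m$-out. Apply Theorem 5 to the curve that steps from $1/2$ down to $c(n-m)$ at time $n-m$. Convexity of $\Phi^{-1}$ on $[1/2,1)$ gives $\sum_{t<n}z_t^2\le\Phi^{-1}(3/4)^2<0.46$. At $\delta=0.05$, the procedure therefore accepts with probability below $1/3$ on some population. At all other training sizes, redefine the learner to output that population's true labels. The procedure behaves identically, and the learner now follows $c$. Thus progressive validation can certify with confidence tending to one where each of these procedures fails at 95%.

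## 7 RELATED WORK, FUTURE WORK, AND CONCLUSIONS

Progressive validation and the randomized meta-hypothesis are taken from [3], and are close to online-to-batch conversion [5, 12, 18]. Dekel and Singer [6] choose which online hypotheses to keep by optimizing a bound. The nearest precursor of Theorem 1 is the ordered-fold test of Du, Liu, Li and Guo [7]. It multiplies bets in the manner of [17] and certifies a mixture weighted by the stakes. We claim no novelty for that mechanism. The contribution here is the area law, in particular the converses in Theorems 3 and 5 and the sharpness result in Theorem 6.

The variance of the k-fold estimate is now well understood. Kumar et al. [11] bound it under stability, and Nachum, Urbanke and Weinberger [14] give lower bounds. Du et al. [7] and Pintelas [15] find the sharp constant for arbitrary order-insensitive learners. Their calculations contain the factor $1/e$ that reappears in Theorem 5. Du et al. also show that choosing the best of many options spoils the tails of the k-fold estimate, and our tree reduces to such a choice at depth one. These results concern particular estimators. Gastpar et al. [9] and Luo and Barber [13] prove broader impossibility results for evaluating learners, but do not determine what is attainable for a given learning curve.

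Several ingredients come from elsewhere. The tree in Theorem 3 is modelled on successive refinement codes [8]. The hints in Theorem 5 use additive secret sharing, in the spirit of ad hoc private protocols [2]. Theorem 6 draws on minimax aggregation of classifiers [1] and on robust decisions over relative-entropy confidence sets [16]. Evaluating differences between successive hypotheses is the idea of the Cram method [10], and profiting from their disagreement is the idea of bagging [4].

Our lower bounds are worst-case over learners with a given curve. A particular learner, such as one with very few hypotheses, may admit a stronger certificate. Two exact constants also remain open. For abrupt curves or moderate $\delta$, Theorem 5 matches the area only up to a factor, and that factor grows as the errors approach zero. For improper procedures with $u<1/2$, we know the sharp range of the gain over the area, from $1$ to $2(1-u)$, but not its value for each curve.

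In conclusion, the learning curve determines to first order how many examples a proper certificate needs in the worst case, and a bounded number of progressive training runs comes within any fixed fraction of that number. Further gains require more knowledge of the learner, or a hypothesis that does more than randomize over the learner's own.
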